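# Polynomial-Time Deterministic Bounding for Two-Stage Stochastic Programs with Independent Data and Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning the support of the random data gives guaranteed bounds for a two-stage stochastic linear program, but halving the initial gap can take exponentially many cells. We show that this growth can be avoided when the recourse matrix has bounded treewidth $k$ and the random right hand sides and costs are independent with finite supports. A deterministic algorithm optimizes a continuous first stage and reduces the classical one-cell aggregation gap by any factor $\epsilon$. Its running time is $(N/\epsilon)^{O(k)}$ times a polynomial in the input length, where $N$ counts variables and constraints. The matrix and the marginal distributions are otherwise arbitrary, and no condition number appears. The algorithm merges scenarios using a new low-rank approximation of the minimum of a sum of two convex functions. When all right hand sides and costs are independent and normal, and the primal and dual variables are confined to boxes, a second algorithm attains absolute error $\epsilon$. For fixed $k$ its running time is polynomial in $\log(1/\epsilon)$, the input length and a range-to-noise ratio.

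## 1 Introduction

A two-stage stochastic program with many independent random variables has too many scenarios to enumerate. Sampling copes well with this, but its guarantees hold only with high probability. Sequential bounding gives guarantees that always hold. It partitions the support, replaces each cell by its conditional mean, and controls the error through bounds on the optimal second stage primal and dual variables.

Gose and Denton [1] investigated whether better variable bounds could make sequential bounding competitive with sampling. Their gaps widened as the number of products in an inventory model grew, and they proved that convergence with global dual bounds is sublinear even for a newsvendor. They also exploited two kinds of structure: a recursion for triangular recourse matrices, and a restriction that cuts a chain of products into independent pieces. This raises the question of whether such structure can yield arbitrarily tight deterministic bounds in polynomial time.

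We show that it can. It is enough that the data form independent blocks and that the recourse problem can be cut recursively so that each piece meets the rest in a bounded number $w$ of dimensions. This covers staircase matrices with bounded blocks, networks of bounded treewidth, and either of these with a fixed number of dense rows or columns.

Ordinary dynamic programming does not give this result. The recourse decision is made after all the data are seen, so a piece of the problem is summarized by a *random convex function* of $w$ variables. A $\delta$-net of such functions has $\exp(\Omega(\delta^{-w/2}))$ elements [2]. We prove that the rest of the problem depends, up to error $\delta$, only on the expectations of $(w/\delta)^{O(w)}$ features of this function. Scenarios can then be discarded and reweighted so that these expectations are preserved.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm and the main theorem, and Section 5 treats normal data. Section 6 discusses applications and limits, and Section 7 concludes. The longer proofs are in the appendices.

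## 2 Literature Review

Refinement of deterministic bounds by partitioning goes back to [3]. Aggregation bounds based on primal and dual variable bounds were developed in [4], and restricted recourse bounds in [5]. Both are sharpened in [1]. These methods carry no polynomial guarantee when the number of random variables grows. Randomized methods do, under suitable assumptions [6, 7].

Solving two-stage programs to exponentially high accuracy is #P-hard [8, 9]. Buchheim [10] shows that this persists with one uniform random variable. He gives high-accuracy algorithms in two cases: polynomial time when the numbers of random variables and recourse constraints are both fixed, and pseudo-polynomial time when the number of recourse variables is fixed. We fix none of these numbers.

Deterministic algorithms with many random variables are known for special models. These include trees with random arc capacities [11] and appointment scheduling with integer durations [12]. There are also approximation schemes for stochastic dynamic programs with a scalar state [13, 14], where decisions do not see future data. The closest result we know is due to Ando [15]. He approximates the distribution function of the longest path in an acyclic graph of treewidth $k$ with uniform arc lengths, with exponent $O(k^2)$. The guarantees in [13, 14, 15] are relative, whereas ours are additive.

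Several of our tools have precedents. Repeated use of Carathéodory's theorem to keep a sample space small appears in [16, 17], and low rank is used to compress dynamic programs on tree decompositions in [18]. Our Jacobian identities are of Kac–Rice type [19], and writing such a Jacobian with anticommuting variables follows [20]. Deterministic convex minimization from function values goes back to [21].

Low-rank approximations of a minimum can also be extracted from communication protocols for convex optimization [22]. The protocol of [23] in dimension $d$ leads to an exponent of order $d^2\log d$. Our construction has an exponent of order $d$.

The contributions of this paper are that construction and Theorems 1 and 2. To our knowledge, Theorem 1 is the first deterministic fully polynomial additive approximation scheme for general recourse problems of bounded treewidth with independent data.

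## 3 Two-stage Programs of Bounded Width

Let $X\subset\mathbb R^{n_1}$, $n_1\ge1$, be a nonempty rational polytope. The standard problem is

$$z^*=\min_{x\in X} z(x),\qquad z(x)=cx+E\,Q(x,\xi),\tag{1}$$

where $Q(x,\xi)=\min\{qy: Wy=h-Tx,\ y\ge0\}$ and $W$ is $m_2\times n_2$. As in [1], suppose that rational boxes $Y=[y^{LB},y^{UB}]\subset\mathbb R^{n_2}_+$ and $\Pi=[\pi^{LB},\pi^{UB}]$ contain an optimal primal and dual pair for every $x\in X$ and every outcome. That pair is a saddle point, so

$$Q(x,\xi)=\min_{y\in Y}\max_{\pi\in\Pi}\ \{qy+\pi(h-Tx-Wy)\}.\tag{2}$$

Write $\bar h=Eh$ and $\bar q=Eq$. For constant $T$ and $W$, the one-cell bounds of [1, Proposition 1] differ by

$$\Gamma=\sum_i(\pi_i^{UB}-\pi_i^{LB})E[h_i-\bar h_i]^++\sum_j(y_j^{UB}-y_j^{LB})E[q_j-\bar q_j]^+.$$

Bounds attached to nonrandom entries do not contribute to $\Gamma$, so they may be extremely loose.

We work with a more general model. A *block program* is (1) with

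$$Q(x,\xi)=\min_y\sum_{i=1}^n f_i(x,y,\xi_i),$$

under the following assumptions.

**(A1)** The $\xi_i$ are independent, and each has a finite list of outcomes with rational probabilities. The functions $f_i(\cdot,\cdot,\xi_i)$, and a *nominal* function $\bar f_i$ for each block, take values in $\mathbb R\cup\{+\infty\}$. Their epigraphs are given as projections of rational polyhedra.

**(A2)** For each $x\in X$, the set of $y$ on which $\sum_i\bar f_i(x,y)$ is finite is nonempty and bounded.

**(A3)** Rationals $d_i(\xi_i)\ge0$ are given such that $\bar f_i-d_i(\xi_i)\le f_i(\cdot,\cdot,\xi_i)\le\bar f_i+d_i(\xi_i)$ for all $x\in X$ and all $y$. We put $\Delta=\sum_iE\,d_i(\xi_i)$.

**(A4)** The functions of block $i$, including $\bar f_i$, depend on $y$ only through a given rational space $\mathcal L_i$ of linear forms. A rooted binary tree with the blocks as its leaves is given. For each node $t$, the set $I_t$ of leaves below it satisfies

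$$\dim\Big(\sum_{i\in I_t}\mathcal L_i\ \cap\sum_{i\notin I_t}\mathcal L_i\Big)\le w .$$

We call $w\ge1$ the *width*. A block may be a linear program of any size, and any of its coefficients may be random, provided (A3) holds. No sparsity is required in $x$. We write $L$ for the binary length of the input.

The *incidence graph* of $W$ joins row $i$ to column $j$ when $W_{ij}\ne0$. If its treewidth is $k$, a tree decomposition of width at most $2k+1$ can be found in time $2^{O(k)}$ times the size of the graph [24].

**Proposition 1.** *In the standard problem, let $T$ and $W$ be constant, and let the entries of $h$ and $q$ be independent with finite rational distributions. A width-$k$ tree decomposition of the incidence graph yields, in polynomial time, a block program with the same objective $z$, with $n=m_2+n_2$, $\Delta=\Gamma$ and $w\le k+1$.*

*Proof.* See Appendix A. □

Continuous marginals can be discretized one at a time. In (2), replacing $h_i$ by a function $\tilde h_i$ of $h_i$ with the same mean changes $z$ by at most $\frac12(\pi^{UB}_i-\pi^{LB}_i)E|h_i-\tilde h_i|$. Costs are treated likewise. For uniform or normal marginals, $\mathrm{poly}(1/\epsilon)$ points per entry keep the total change below $\epsilon\Gamma$.

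## 4 Scenario Recombination

Call a polytope $K\subset\mathbb R^d$ *rounded* if it contains the Euclidean unit ball and lies in the concentric ball of radius $R=4d^2$. We use the following standard fact [25, Theorem 4.6.1 and Chapter 6]. Given a polytope of positive dimension as a linear image of a rational polyhedron, one can compute in polynomial time rational affine coordinates on its affine hull in which it is rounded.

### 4.1 Separating a Minimum

**Proposition 2.** *Let $K\subset\mathbb R^d$ be rounded and let $1/\delta\ge2$ be an integer. There are maps $\Phi,\Psi$ from the polyhedral convex functions $K\to[0,1]$ to $\mathbb Q^M$, with $M=(d/\delta)^{O(d)}$, such that*

$$\Big|\min_K(u+v)-\langle\Phi(u),\Psi(v)\rangle\Big|\le\delta\qquad\text{for all }u,v.$$

*If the epigraph of $u$ is given as a projection of a rational polyhedron of length $L$, then $\Phi(u)$ is computable in time $(d/\delta)^{O(d)}\mathrm{poly}(L)$.*

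*Proof.* See Appendix B. □

The idea is as follows. After smoothing, the gradient of $u+v$ is a bijection of $\mathbb R^d$. The Hessian determinant therefore has a known integral over the points where $\nabla u$ and $\nabla v$ nearly cancel, and all these points are nearly optimal. Moreover, the determinant of a sum of two matrices is bilinear in their minors. Each feature accordingly records a primal point, a dual vector and one minor of the Hessian.

When $K$ is a single point, we use $\Phi(u)=(u,1)$ and $\Psi(v)=(1,v)$.

### 4.2 Bounds at a Cut

We next bring each cut of the tree into the form required by Proposition 2. This step removes all dependence on the conditioning of the data.

Fix $x\in X$ and omit it from the notation. We may assume that $\Delta>0$ and that $1/\epsilon$ is an integer. Put

$$\eta=\frac{\epsilon}{32n},\qquad\delta=\eta^2,\qquad\Theta=\frac\Delta\eta .$$

Fix a node $t$. Let $a$ denote an outcome of the blocks in $I_t$, and $b$ an outcome of the others. The symbols $\bar a,\bar b$ mean that the nominal functions are used, and $\bar Q=Q(\bar a,\bar b)$. Put $D(a)=\sum_{i\in I_t}d_i(a_i)$, and define $D(b)$ likewise. A partial outcome is *light* if $D\le\Theta$, and *heavy* otherwise.

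Let the rows of $B$ be a basis of the intersection in (A4), and define

$$U_a(p)=\inf_{By=p}\sum_{i\in I_t}f_i(y,a_i),\qquad V_b(p)=\inf_{By=p}\sum_{i\notin I_t}f_i(y,b_i).$$

If $By'=By''$, some $y$ agrees with $y'$ on all forms belonging to $I_t$ and with $y''$ on all the others. This is because the two prescriptions agree on the intersection of their domains. Hence $Q(a,b)=\min_p\{U_a(p)+V_b(p)\}$.

Apply linear programming duality to the constraint $By'=By''$ in the nominal problem. It gives a computable affine function $\ell$ with $U_{\bar a}\ge\ell$ and $V_{\bar b}\ge\bar Q-\ell$. On the polytope

$$K_t=\Big\{By:\ \sum_i\bar f_i(y)\le\bar Q+4\Theta\Big\},$$

both $U_{\bar a}-\ell$ and $V_{\bar b}+\ell-\bar Q$ lie in $[0,4\Theta]$.

If $a$ and $b$ are light, (A3) shows that every optimal $y$ has $By\in K_t$. It also shows that

$$u_a=\frac{U_a-\ell+\Theta}{6\Theta},\qquad v_b=\frac{V_b+\ell-\bar Q+\Theta}{6\Theta}$$

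map $K_t$ into $[0,1]$. For light $a$ and $b$ we therefore have

$$Q(a,b)=\bar Q-2\Theta+6\Theta\min_{K_t}(u_a+v_b).\tag{3}$$

Round $K_t$, take $\Phi$ from Proposition 2, and define the feature vector

$$F_t(a)=\begin{cases}\big(1,\ D(a),\ 0,\ 0,\ \Phi(u_a)\big),&a\text{ light},\\ \big(1,\ D(a),\ 1,\ Q(a,\bar b),\ \mathbf 0\big),&a\text{ heavy}.\end{cases}$$

### 4.3 The Algorithm

**Algorithm 1** Scenario recombination at a first stage point $x$

1. Visit the nodes of the tree, children before parents, performing Steps 2–4 at each node $t$.
2. At a leaf, let $\nu_t$ be the distribution of that block. At a node with children $t',t''$, let $\nu_t=\mu_{t'}\otimes\mu_{t''}$.
3. Compute $F_t(a)$ for each $a$ in the support of $\nu_t$.
4. On that support, find a basic feasible solution $\mu_t$ of $\sum_a\mu_t(a)F_t(a)=E_{\nu_t}F_t$, $\mu_t\ge0$.
5. Return the distribution $\mu$ obtained at the root.

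**Theorem 1.** *Consider a block program of width $w$, and let $0<\epsilon\le1/2$.*

*(a) Given a rational $x\in X$ as part of the input, Algorithm 1 returns a probability distribution $\mu$ on $(nw/\epsilon)^{O(w)}$ scenarios with*

$$|E_\mu Q(x,\xi)-E\,Q(x,\xi)|\le\epsilon\Delta .$$

*It runs in time $(nw/\epsilon)^{O(w)}\mathrm{poly}(L)$.*

*(b) In time $(nn_1w/\epsilon)^{O(w)}\mathrm{poly}(L)$, a deterministic algorithm finds $\hat x\in X$ and rationals $z^{LB},z^{UB}$ with*

$$z^{LB}\le z^*\le z(\hat x)\le z^{UB}\le z^{LB}+\epsilon\Delta .$$

*Proof.* See Appendix C. □

**Corollary 1.** *In the standard problem, let $T$ and $W$ be constant and let the incidence graph of $W$ have treewidth at most $k$, where $k\ge1$. Let the entries of $h$ and $q$ be independent with finite rational distributions. Then a feasible solution with a guaranteed optimality gap of at most $\epsilon\Gamma$ can be found deterministically in time $(N/\epsilon)^{O(k)}\mathrm{poly}(L)$, where $N=n_1+n_2+m_2$.*

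*Proof.* Combine [24], Proposition 1 and Theorem 1(b). □

## 5 High Accuracy for Normal Data

For smooth data, the Jacobian argument can be applied to the whole recourse problem at once. In this section (2) is the definition of $Q$. Thus $Y$ gives capacities and $\Pi$ gives penalty rates for violating the rows. Both boxes are assumed to have nonempty interior.

Write $\zeta=(y,\pi)$ and $Y\times\Pi=\prod_i[l_i,u_i]$, and put

$$r=(-q,\ h-Tx),\qquad S=\begin{pmatrix}0&-W^\top\\W&0\end{pmatrix},\qquad\rho_i=\sum_j|S_{ij}|\max(|l_j|,|u_j|).$$

Let $\sigma_i$ be the standard deviation of $r_i$. The *range-to-noise ratio* is $\kappa=\max_i\rho_i/\sigma_i$.

**Theorem 2.** *Let $Q$ be given by (2), with $T$ and $W$ constant, and let the incidence graph of $W$ have treewidth at most $k$, where $k\ge1$. Let all entries of $h$ and $q$ be independent and normal, with rational means and positive rational standard deviations. Then a deterministic algorithm finds $\hat x\in X$ and an interval of length at most $\epsilon$ containing $z^*$ and $z(\hat x)$, in time*

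$$\big(L+\kappa+\log(1/\epsilon)\big)^{O(k)}.$$

*Proof.* See Appendix D. □

A Monte Carlo average needs on the order of $\epsilon^{-2}$ samples to reach standard error $\epsilon$. On this class, the deterministic method therefore has an exponentially better dependence on the accuracy.

## 6 Applications and Limits

### 6.1 Inventory Planning and Appointment Scheduling

Consider the downward substitution model of [1]. Suppose that substitution costs have the form $s_{ij}=s_i'+s_j''$ for $i<j$, which includes constant costs and differences of unit costs. For product $j$, let $o_j$ be the amount sent down, $e_j$ the amount received, and $y_j$ the total amount passing from products $1,\dots,j$ to later ones. The recourse constraints become

$$w_{jj}+o_j+u_j^+=x_j,\quad w_{jj}+e_j+u_j^-=\xi_j,\quad e_j\le y_{j-1},\quad y_j=y_{j-1}-e_j+o_j.$$

All variables are nonnegative, $y$ vanishes at both ends of the chain, and substitution costs $\sum_j(s_j'o_j+s''_je_j)$. Received units can always be matched to units sent earlier, so $Q$ is unchanged.

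Consecutive products share one variable, so the treewidth is bounded by an absolute constant. For independent demands, Corollary 1 thus optimizes the production quantities for any given setup decisions. It does not optimize the binary setup variables.

In appointment scheduling, row $i$ links waiting time $i$, waiting time $i+1$ and one idle time. The incidence graph is a tree, so the corollary applies to independent durations.

### 6.2 Limits

**Proposition 3.**

*(a) There are instances of Corollary 1 with $k=1$ and $n$ random variables on which the conditional-mean lower bound needs at least $e^{n/8}$ cells, of any shape, to come within $\Gamma/2$ of $z^*$.*

*(b) Unless #P functions are computable in polynomial time, Corollary 1 cannot hold with running time polynomial in $L$ and $\log(1/\epsilon)$, even for $k=1$.*

*(c) Suppose that a deterministic algorithm estimates $EQ$ within $\epsilon\Delta$ for block programs in time $C_w(L/\epsilon)^{o(w)}$. Then for every $\alpha>0$ there is a $\beta>0$ with the following property. The fraction of satisfying assignments of an AND/OR/NOT formula with $m$ variables and size at most $2^{\beta m}$ can be estimated within $1/10$ in deterministic time $O(2^{\alpha m})$.*

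*Proof.* See Appendix E. □

Parts (a) and (b) use standard arguments; compare [8, 9] for (b). Part (c) is a barrier rather than a lower bound. We know of no algorithm achieving its conclusion, and algorithms of that kind are known to imply circuit lower bounds [26].

## 7 Conclusions

For independent data and bounded width, deterministic bounds can be tightened by any prescribed factor in polynomial time. Primal and dual variable bounds set the scale of the error, and recombination replaces the refinement of a partition. For fully normal data with a moderate range-to-noise ratio, the cost is polynomial in the number of digits required.

These are complexity results. The constants in the exponents are large, and we have not tested the algorithms. Smaller feature sets and optimization over integer first stage variables remain to be studied.

## A Proof of Proposition 1

Let $\pi^\circ$ and $y^\circ$ be the centers of the boxes. Give row $i$ the block

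$$\pi_i^\circ(\bar h_i-T_{i,\cdot}x-W_{i,\cdot}y)+\tfrac12(\pi_i^{UB}-\pi_i^{LB})\,|h_i-T_{i,\cdot}x-W_{i,\cdot}y|.$$

Give column $j$ the block $\bar q_jy_j+(q_j-\bar q_j)(y_j-y_j^\circ)$ on $[y_j^{LB},y_j^{UB}]$, and $+\infty$ elsewhere. The sum of the blocks is the inner maximum in (2) minus $\pi^\circ(h-\bar h)+(q-\bar q)y^\circ$. This term has mean zero and does not involve $y$, so $z$ is unchanged.

Take the nominal blocks at the mean data. Then (A3) holds with $\frac12(\pi_i^{UB}-\pi_i^{LB})|h_i-\bar h_i|$ and $\frac12(y_j^{UB}-y_j^{LB})|q_j-\bar q_j|$. Their expectations sum to $\Gamma$.

The row and column spaces are spanned by $W_{i,\cdot}$ and by the $j$th coordinate form, respectively. Attach each block as a leaf to a bag containing it, and duplicate bags to make the tree binary. Remove branches without blocks and suppress nodes with one child.

Each resulting cut $(I,I^c)$ has a bag $C$, with $|C|\le k+1$, such that no edge joins $I\setminus C$ to $I^c\setminus C$. Deleting the rows in $C$ lowers the dimension in (A4) by at most their number. The remaining forms on the two sides are supported on the columns in $I\cup C$ and $I^c\cup C$, respectively. The intersection of their spans is therefore supported on the columns in $C$. The original dimension is thus at most $|C|$. □

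## B Proof of Proposition 2

Let $m=\min_K(u+v)\in[0,2]$.

**Extension.** For $p\in\mathbb R^d$ put $\hat u(p)=\min_{s\in K}\{u(s)+2\|p-s\|_1\}$, and define $\hat v$ likewise. These functions are convex, are 2-Lipschitz in $\|\cdot\|_1$, and are at least $2(\|p\|_\infty-R)$. Each value is given by a linear program.

We claim that $\min(\hat u+\hat v)=m$. Let $s\neq s'$ lie in $K$, and put $r=\|s-s'\|_1$ and $e=(s-s')/r\in K$. The point

$$\frac{s+r\cdot0}{1+r}=\frac{s'+re}{1+r}$$

lies in $K$. By convexity, $u+v$ is at most $u(s)+v(s')+2r$ there. The triangle inequality now gives $\hat u+\hat v\ge m$ everywhere. Equality holds at a minimizer $p^*\in K$ of $u+v$, since $\hat u\le u$ and $\hat v\le v$ on $K$.

**Smoothing.** Set

$$\sigma=\frac{\delta}{20dR^2},\qquad\tau=\frac{\delta\sigma^3}{140d^3},\qquad\theta=\frac{7d^2\tau}{\sigma^3}=\frac\delta{20d}.$$

Let $\chi$ be the product of $d$ symmetric triangular densities on $[-\sigma,\sigma]$. Its distributional derivatives of order $j\le2$ are signed product measures of total variation at most $(2/\sigma)^j$. Put

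$$\tilde u=\hat u*\chi+\tfrac\sigma2\|p\|_2^2,\qquad \tilde v=\hat v*\chi+\tfrac\sigma2\|p\|_2^2,\qquad G=\tilde u+\tilde v.$$

To bound the derivatives of a convolution, place one derivative on $\hat u$ or $\hat v$ and the rest on $\chi$. This bounds the second partial derivatives of $G$ by $10/\sigma$ and the weak third derivatives by $16/\sigma^2$. In particular, $G$ is $C^2$. Since $\nabla^2G\succeq2\sigma I$, the map $\nabla G$ is a $C^1$ diffeomorphism of $\mathbb R^d$.

Jensen's inequality gives $G\ge\hat u+\hat v\ge m$, while $G(p^*)\le m+4d\sigma+\sigma R^2$. Strong convexity gives $G(p)-\min G\le\|\nabla G(p)\|_2^2/(4\sigma)$. Together with $G(p)\ge4(\|p\|_\infty-R)$, these yield

$$\|\nabla G(p)\|_\infty\le2\sigma\quad\Longrightarrow\quad m\le G(p)\le m+0.3\,\delta\ \text{ and }\ \|p\|_\infty<R+1.\tag{4}$$

**Discretization.** Let $\mathcal P=\tau\mathbb Z^d\cap[-R-1,R+1]^d$. For $p\in\mathcal P$ compute a number $c_u(p)$, a vector $g_u(p)$ and a symmetric matrix $H_u(p)$. Their entries are multiples of $\tau$ within $\tau$ of those of $\tilde u(p)$, $\nabla\tilde u(p)$ and $\nabla^2\tilde u(p)$.

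To compute them, replace $\hat u$ near $p$ by a step function on a grid of mesh $\tau\sigma^2/(16d)$. Integrate it exactly against the relevant derivative of $\chi$, add the contribution of the quadratic term, and round. The error before rounding is at most $\tau/2$. In total this uses $(d/\delta)^{O(d)}$ values of $\hat u$.

Do the same for $v$. Call $p$ *selected* if $\|g_u(p)+g_v(p)\|_\infty\le\sigma$, and define

$$\omega(p)=\Big(\frac\tau{2\sigma}\Big)^d\det\big(H_u(p)+H_v(p)\big),\qquad\hat m=\sum_{p\text{ selected}}\omega(p)\big(c_u(p)+c_v(p)\big).$$

Let $p'$ lie in the cube of side $\tau$ centered at $p\in\mathcal P$. The derivative bounds give

$$\|g_u(p)+g_v(p)-\nabla G(p')\|_\infty\le7d\tau/\sigma\le\theta\sigma,$$

$$\|H_u(p)+H_v(p)-\nabla^2G(p')\|_{\rm op}\le10d^2\tau/\sigma^2\le2\theta\sigma.$$

By the second inequality, $H_u(p)+H_v(p)$ lies between $(1-\theta)\nabla^2G(p')$ and $(1+\theta)\nabla^2G(p')$ in the semidefinite order. Its determinant is therefore positive and lies between $(1-\theta)^d$ and $(1+\theta)^d$ times $\det\nabla^2G(p')$.

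Let $A$ be the union of the selected cubes. By the first inequality and (4),

$$(1-\theta)[-\sigma,\sigma]^d\subset\nabla G(A)\subset(1+\theta)[-\sigma,\sigma]^d.$$

The change of variables formula gives $\int_A\det\nabla^2G=\operatorname{vol}\nabla G(A)$. Hence the selected weights sum to a number in $[(1-\theta)^{2d},(1+\theta)^{2d}]$, which is within $\delta/9$ of 1.

By (4), every selected $p$ has $|c_u(p)+c_v(p)-m|\le0.3\delta+2\tau$. Therefore

$$|\hat m-m|\le(1+\delta/9)(0.3\delta+2\tau)+2\delta/9\le\delta.$$

**Separation.** For $d\times d$ matrices,

$$\det(H+H')=\sum_{|I|=|J|}(-1)^{\sum I+\sum J}\det H_{I,J}\,\det H'_{I^c,J^c}.$$

Let $\Phi(u)$ have the coordinates

$$c_u(p)^e\ \mathbf 1\{g_u(p)=g\}\ \det H_u(p)_{I,J}.$$

They are indexed by $e\in\{0,1\}$, $p\in\mathcal P$, $g\in\tau\mathbb Z^d\cap[-3,3]^d$, and index sets with $|I|=|J|$. Every $g_u(p)$ lies in the stated range. The expansion shows that $\hat m$ is a linear combination of these coordinates whose coefficients depend only on $v$. These coefficients define $\Psi(v)$. Finally,

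$$M\le2\cdot4^d\,\big((2R+3)/\tau\big)^d(7/\tau)^d=(d/\delta)^{O(d)}.\qquad\square$$

## C Proof of Theorem 1

### Part (a)

The system in Step 4 is feasible, since $\nu_t$ solves it. The first feature makes $\mu_t$ a probability distribution. The second gives, by induction,

$$E_{\mu_t}D=E_{\nu_t}D=\sum_{i\in I_t}Ed_i\le\Delta.$$

The third makes the heavy outcomes equally likely under $\mu_t$ and $\nu_t$. Their probability is at most $\eta$ by Markov's inequality.

We claim that, for every outcome $b$ of the other blocks,

$$|E_{\mu_t}Q(\cdot,b)-E_{\nu_t}Q(\cdot,b)|\le12\eta\Delta+4\eta D(b).\tag{5}$$

There are three contributions to consider.

- *Heavy $a$.* We have $|Q(a,b)-Q(a,\bar b)|\le D(b)$, and the fourth feature is matched. The contribution is at most $2\eta D(b)$.
- *Light $a$, when $b$ is light.* Equation (3), Proposition 2 and the matching of $\Phi$ bound the contribution by $12\Theta\delta=12\eta\Delta$.
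- *Light $a$, when $b$ is heavy.* We have $|Q(a,b)-Q(\bar a,b)|\le D(a)$, and the light probabilities agree. The contribution is at most $2\Delta\le2\eta D(b)$.

This proves (5).

At each moment of the algorithm, consider the product of the distributions $\mu_t$ at the maximal processed nodes and the original distributions at the unprocessed leaves. It starts as the true distribution and ends as $\mu$. Processing $t$ replaces the factor $\nu_t$ by $\mu_t$. The other factors are independent of it and satisfy $ED(b)\le\Delta$. By (5), $EQ$ changes by at most $16\eta\Delta$. There are $2n-1$ nodes, so the total change is at most $\epsilon\Delta$.

Let $M=(nw/\epsilon)^{O(w)}$ bound the length of $\Phi$ at every node. A basic solution has at most $M+4$ positive entries. Step 3 therefore treats at most $\max\{L,(M+4)^2\}$ outcomes.

It remains to bound the lengths of the weights. After clearing denominators, the feature matrix has integer entries of length $\mathrm{poly}(M,L)$. By Cramer's rule, a common denominator for $\mu_t$ is a common denominator for $\nu_t$ times one minor of this matrix. These lengths add over the nodes of the tree, so they remain $n\,\mathrm{poly}(M,L)$. This proves the time bound.

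### Part (b)

We need a minimization method that tolerates inverse-polynomial errors.

**Lemma.** *Let $K\subset\mathbb R^d$ be rounded and given as a projection of a rational polyhedron. Let $\varphi:K\to[0,1]$ be continuous and convex, and let $1/\gamma\ge2$ be an integer. A point with $\varphi\le\min\varphi+5\gamma$ can be found deterministically from $\mathrm{poly}(d/\gamma)$ values of $\varphi$, each with error at most $1/\mathrm{poly}(d/\gamma)$. The remaining work is polynomial in $1/\gamma$ and the description of $K$.*

*Proof.* Put $r=\gamma^2/8$, $\Lambda=2/r^2$ and $s=\gamma/(8\Lambda Rd)$. Let $\hat\varphi$ denote values with error at most $s^2$. Let $p^*$ minimize $\varphi$, and put $p^\circ=(1-2\gamma)p^*$ and $K'=(1-\gamma)K$. Then $\varphi(p^\circ)\le\min\varphi+2\gamma$, and $K'$ contains the ball of radius $\gamma$ about $p^\circ$.

Start at $p=0$ and repeatedly replace $p$ by $p-(\gamma^3/9)g$, where $g$ is chosen as follows.

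*Case $p\notin K'$.* Linear programming gives $g^*$ with $2\le\|g^*\|_2\le4$ and $g^*\cdot(p-p')\ge0$ for all $p'\in K'$. Then $g^*\cdot(p-p^\circ)\ge2\gamma$. Round $g^*$ to $g\in s\mathbb Z^d$.

*Case $p\in K'$.* Here $K$ contains the ball of radius $\gamma$ about $p$. Subgradients of $\varphi$ within distance $\gamma/2$ of $p$ therefore have norm at most $2/\gamma$.

Starting from $v=p$, move to a neighbor $v\pm se_j$ whenever this raises $\hat\varphi(v)-\Lambda\|v-p\|_2^2$ by more than $s^2$. The search stays within distance $r$ of $p$ and stops after at most $2/s^2$ moves. Record the final $v$ and put $g=2\Lambda(v-p)$. Any subgradient $g^*$ at $v$ satisfies

$$\pm sg_j^*\le\varphi(v\pm se_j)-\varphi(v)\le(3+\Lambda)s^2\pm sg_j,$$

so $|g_j-g_j^*|\le2\Lambda s$. If $\varphi(v)>\min\varphi+4\gamma$, then $g^*\cdot(v-p^\circ)>2\gamma$, and so $g^*\cdot(p-p^\circ)\ge2\gamma-\gamma/4$.

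In both cases $\|g-g^*\|_2\le\gamma/(4R)$ and $\|g\|_2\le3/\gamma$. Suppose that $\|p-p^\circ\|_2\le R$, as holds initially, and that no recorded point has $\varphi\le\min\varphi+4\gamma$. Then $g\cdot(p-p^\circ)\ge\gamma$, and the update lowers $\|p-p^\circ\|_2^2$ by at least $\gamma^4/9$.

A point with $\varphi\le\min\varphi+4\gamma$ is therefore recorded within $9R^2/\gamma^4+1$ iterations. Return the recorded point with the smallest $\hat\varphi$. Its error is at most $4\gamma+2s^2\le5\gamma$. All iterates and queries lie in $(\gamma^3s/9)\mathbb Z^d$, so their lengths remain polynomial. □

Let $\bar z$ be the objective of the nominal problem, and $\bar z^*$ its minimum over $X$. By (A3), $|z-\bar z|\le\Delta$. The polytope $K=\{x\in X:\bar z(x)\le\bar z^*+2\Delta\}$ thus contains every minimizer of $z$, and $\varphi=(z-\bar z^*+\Delta)/(4\Delta)$ maps it into $[0,1]$.

If $K$ is a point, let $\hat x$ be that point. Otherwise round $K$ and apply the lemma with $\gamma=\epsilon/40$, obtaining values from part (a). This gives $z(\hat x)\le z^*+\epsilon\Delta/2$.

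Finally, compute $\hat z$ within $\epsilon\Delta/4$ of $z(\hat x)$. Return $z^{LB}=\hat z-3\epsilon\Delta/4$ and $z^{UB}=\hat z+\epsilon\Delta/4$. □

## D Proof of Theorem 2

We first evaluate $EQ$ at a rational $x$, whose length is included in $L$. Let $n=m_2+n_2$.

**An integral formula.** Index the faces $Z_s$ of $Y\times\Pi$ by $s\in\{-,0,+\}^n$. Coordinate $i$ equals $l_i$, is free, or equals $u_i$, according to $s_i$. Put $J=\{i:s_i=0\}$. A point $\zeta$ in the relative interior of $Z_s$ is a saddle point of (2) exactly when

$$r=S\zeta+\lambda,\qquad\lambda_J=0,\qquad s_i\lambda_i\ge0\quad(i\notin J).$$

The affine map $(\zeta_J,\lambda_{J^c})\mapsto r$ has determinant $\det S_{J,J}$. This is nonnegative because $S$ is skew-symmetric.

A saddle point exists for every $r$. Its component $y$ is a supergradient of $Q$ in $q$, and its component $\pi$ is a subgradient in $h$. Since $Q$ is Lipschitz in $r$, it is differentiable almost everywhere, and the saddle point is then unique. The images of these affine maps therefore partition $\mathbb R^n$ up to null sets.

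At the saddle point, $Q$ is a linear combination of $O(n^2)$ monomials $\prod_i\zeta_i^{e_i}r_i^{e_i'}$ with $e_i,e_i'\in\{0,1\}$. Fix one of them. Let $p_i$ be the density of $r_i$, and put

$$\phi_i^0(t)=t^{e'_i}p_i(t),\qquad\phi_i^-(t)=\int_{-\infty}^t\phi_i^0,\qquad\phi_i^+(t)=\int_t^\infty\phi_i^0.$$

Changing variables and integrating out $\lambda$ gives the expectation of the monomial as

$$\sum_s\det S_{J,J}\int_{Z_s}\prod_i\zeta_i^{e_i}\,\phi_i^{s_i}\big((S\zeta)_i\big)\,d\zeta_J.\tag{6}$$

**Polynomial approximation.** Each $\phi_i^s$ is entire. For complex $t$ we have $|p_i(t)|\le\sigma_i^{-1}\exp\big((\operatorname{Im}t)^2/2\sigma_i^2\big)$. Hence $|\phi_i^s|\le2^{\mathrm{poly}(L)}e^{2\kappa^2}$ on the disk $|t|\le2\rho_i$. By Cauchy's estimates, its Taylor polynomial of degree $P$ at zero has error at most $2^{\mathrm{poly}(L)-P}e^{2\kappa^2}$ on $[-\rho_i,\rho_i]$.

The number of terms in (6), the determinants, the volumes and the real values of the factors are all at most $2^{\mathrm{poly}(L)}$. So a degree

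$$P=\mathrm{poly}(L)+O\big(\kappa^2+\log(1/\epsilon)\big)$$

makes the total error in $EQ$ at most $\epsilon/2$.

The Taylor coefficients are explicit rational combinations of $1$, $p_i(0)$ and $\Pr\{r_i\le0\}$. They can be approximated in time polynomial in $L$, $P$ and the number of digits. With total error at most $\epsilon$, we may thus replace each $\phi_i^s$ by a rational polynomial $\sum_{j\le P}c^s_{ij}t^j$ whose coefficients have length $\mathrm{poly}(L,P)$.

**Exact summation.** For each $i$, introduce commuting indeterminates $a_i,\zeta_i$ with $a_i^{P+1}=0$, and anticommuting indeterminates $\alpha_i,\beta_i$. Put

$$\Omega=\prod_{(i,j):\,S_{ij}\ne0}\exp(S_{ij}a_i\zeta_j)\,(1+S_{ij}\alpha_i\beta_j).$$

The factors are even in the anticommuting variables, so they commute. By the Leibniz formula, the coefficient of $\prod_ia_i^{j_i}\prod_{i\in J}\alpha_i\beta_i$ in $\Omega$ is

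$$\det S_{J,J}\ \prod_i\frac{(S\zeta)_i^{j_i}}{j_i!}.$$

Define a linear map $\mathcal E_i$ that eliminates the indeterminates of index $i$. It sends monomials containing exactly one of $\alpha_i,\beta_i$ to zero. In any other monomial, it replaces the part of index $i$ according to

$$a_i^j\zeta_i^m\alpha_i\beta_i\mapsto j!\,c_{ij}^0\int_{l_i}^{u_i}t^{m+e_i}dt,\qquad a_i^j\zeta_i^m\mapsto j!\,\big(c_{ij}^-l_i^{m+e_i}+c_{ij}^+u_i^{m+e_i}\big).$$

The polynomial version of (6) equals $\mathcal E_1\cdots\mathcal E_n\Omega$. The maps $\mathcal E_i$ commute and preserve evenness. Also $\mathcal E_i(AB)=\mathcal E_i(A)B$ whenever $B$ does not involve index $i$.

The graph of $S$ is the incidence graph of $W$. Take an elimination order of width $O(k)$, obtained from [24]. For each $i$ in turn, multiply the current factors that involve $i$ and apply $\mathcal E_i$.

Each product involves $O(k)$ indices. It has degree at most $P$ in each $a_j$ and at most $nP$ in each $\zeta_j$, so it has $(nP)^{O(k)}$ terms. Its coefficients have length $\mathrm{poly}(L,P)$, because each original factor and each map is used only once. This evaluates $EQ$ within the stated time.

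**Optimization.** The function $z$ is convex on $\mathbb R^{n_1}$, with Lipschitz constant $2^{\mathrm{poly}(L)}$. By [25, Theorem 4.3.13], a convex function given by an approximate value oracle can be weakly minimized over a centered convex body with a membership oracle. The time and oracle precision are polynomial in the input length and the number of digits required.

Apply this to $X$ in its affine hull. Use enough extra digits that the output can be moved into $X$ by a slight contraction toward the center, giving $z(\hat x)\le z^*+\epsilon/2$. One further evaluation, within $\epsilon/4$, gives the interval. □

## E Proof of Proposition 3

**(a)** Let $\xi$ be uniform on $\{-1,1\}^n$, let $c=0$, and let

$$Q=\min\Big\{\sum_i(y_i^++y_i^-):\ y^+-y^-=\xi,\ y^\pm\ge0\Big\}=\|\xi\|_1.$$

With $\Pi=[-1,1]^n$ we have $z^*=\Gamma=n$. Given $\nu$ cells, let $s^j\in\{-1,1\}^n$ be a sign vector of the conditional mean of cell $j$. The lower bound is at most $E\max_j s^j\cdot\xi\le\sqrt{2n\ln\nu}$. It can reach $n/2$ only if $\nu\ge e^{n/8}$.

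**(b)** Let $\xi$ be uniform on $\{0,1\}^n$, and let $a_i$ and $b$ be positive integers. Minimize $y^+$ over nonnegative variables subject to $y_i=a_i\xi_i$ and $\sum_iy_i-y^++y^-=b$. The incidence graph is a tree, and $Q=[a\cdot\xi-b]^+$. The difference between the expectations for $b$ and $b+1$ is $\Pr\{a\cdot\xi>b\}$. Polynomially many digits of these expectations therefore count knapsack solutions, which is #P-hard.

**(c)** Fix $g$ and put $\beta=1/g$. Split the variables, with padding, into $g$ groups of $\lceil m/g\rceil$ bits. Encode group $j$ by $\xi_j$, uniform on $\{1,\dots,H\}$, where $H=2^{\lceil m/g\rceil}$. Move all negations to the leaves, of which there are at most $H$.

Use $2g$ linking variables $y_j,y_j'$. One deterministic block chooses probability vectors $\lambda_j$ with $\sum_a\lambda_{ja}(a,a^2)=(y_j,y_j')$. It assigns each literal its probability under the relevant $\lambda_j$. It evaluates OR as the maximum and AND as $[s+t-1]^+$, and minimizes the output. These operations are convex and nondecreasing, so the block is a linear program.

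Add the random blocks

$$f_j=H\big(|y_j'-\xi_j^2|+2H|y_j-\xi_j|\big).$$

Then

$$1-\lambda_{j,\xi_j}\le\sum_a\lambda_{ja}(a-\xi_j)^2\le f_j/H.$$

Each gate is 1-Lipschitz in each argument. The output thus differs from the truth value of the formula by at most $\sum_jf_j$. Point masses at the $\xi_j$ attain the truth value with $f_j=0$. Hence $Q$ equals the truth value.

The width is at most $2g$. With nominal outcome 1 in each random block, we may take $\Delta=3gH^3$. Put $\epsilon=1/(10\Delta)$. Then $L/\epsilon\le C'_gH^{O(1)}$, with an absolute constant in the exponent. The assumed algorithm takes time $C''_gH^{o(g)}$, which is $O(2^{\alpha m})$ once $g$ is large enough. □
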